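\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}[1]{\ensuremath{\mathbf{M_#1}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\hi}{\hat\imath}
\newcommand{\hj}{\hat\jmath}

\title{Optimal Robot Policies for Human Partial Adaptation\\ without Full Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who works with a robot discovers one action at a time how best to complement it, and the robot seldom sees the moment at which she does. In the game-theoretic model of Nikolaidis, Nath, Procaccia and Srinivasa, with $m$ robot actions and $T$ rounds, an optimal policy is known to be computable in time $O(mT)$ if the robot observes the human's learning and all actions are learned with the same probability. Without observability, the known algorithm uses $3^m$ states. We prove that \emph{either assumption can be dropped} with no change in the $O(mT)$ running time. This removes the exponential cost of partial observability, and it proves the conjecture of Nikolaidis et al.\ on action-dependent learning probabilities. When both assumptions are dropped, we show that the problem is NP-hard, that it is solvable in polynomial time for any fixed number of distinct learning probabilities, and that it has a fully polynomial approximation scheme.
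\end{abstract}

\section{Introduction}

A robot's skills help a team only if its human partner knows how to work with them. She usually finds out by watching the robot act. Each robot action therefore both earns a reward and teaches something, and the robot must weigh one against the other.

Take the table-clearing task of Nikolaidis et al.~\cite{nnps}. The robot can remove a distant bottle only if the user empties it first. By attempting the grasp and failing, the robot gives up reward now in the hope that she will empty the bottle in later rounds. Two features of this situation matter for planning:
\begin{itemize}
\item Unless it asks her, the robot finds out whether she understood only by attempting the same grasp again.
\item Some lessons are easier than others. A bin falling off the table explains itself, whereas a torque limit does not.
\end{itemize}

Nikolaidis et al.\ model the interaction as a repeated game in which the human learns the payoffs of a robot action with probability $\alpha$ each time it is played. Their main theorem gives an $O(mT)$ algorithm for two models, \M1 and \M2, that have neither feature. The first feature leads to their model \M3, which they solve as a Markov decision process with $3^m$ states. For the second, they conjecture that their results remain true when each action $i$ has its own probability $\alpha_i$. We call $\alpha_i$ the \emph{rate} of the action.

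This paper determines the complexity of the robot's problem with either feature and with both (Table~\ref{tab}). The results rest on two properties of optimal play. First, \emph{once the robot has confirmed that the human has learned an action, it can repeat that action to the end}. We prove this for every learning process in which practice does not lower the chance of learning (Lemma~\ref{lem:stay}). Under partial observability this still leaves $2^m$ states, because the robot must remember which actions it has shown. The second property limits that memory: \emph{between two plays of an action, the robot only needs to play actions of strictly higher rate} (Lemma~\ref{lem:nest}). With a common rate, it never needs to return to an action it has left.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Model & Rates & Nikolaidis et al.~\cite{nnps} & This paper\\
\midrule
\M1, \M2 & common & $O(mT)$ & \\
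\M1, \M2 & arbitrary & conjectured & $O(mT)$ (Theorem~\ref{thm:full})\\
\M3 & common & $3^m$ states & $O(mT)$ (Theorem~\ref{thm:partial})\\
\M3 & $d$ distinct values & & $O(dT(1+m/d)^d)$ (Theorem~\ref{thm:partial})\\
\M3 & arbitrary & & FPTAS, NP-hard (Theorems~\ref{thm:fptas}, \ref{thm:hard})\\
\bottomrule
\end{tabular}
\caption{The cost of computing an optimal policy.}
\label{tab}
\end{table}

\section{Relevant Work}

The closest work is~\cite{nnps}, which contributes the model, the three observability settings, and the idea of staying with the first learned action; see~\cite{survey} for an overview. Its proof of that idea compares two consecutive rounds and uses the common rate. We know of no later polynomial algorithm for \M3 and no earlier proof of the conjecture.

Other work treats related questions in different models. Tian et al.~\cite{tian} model and influence the dynamics of human learning. In assistance games~\cite{cirl} the human is the informed player, and Ananthakrishnan et al.~\cite{assist} give efficient approximate online algorithms for them. Overman~\cite{overman} shows that planning against replicator dynamics is NP-hard in rank-one games.

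The robot's problem is also a finite-horizon bandit problem. Gittins' index theorem~\cite{gittins} concerns infinite discounted horizons and does not apply. Rules that stay with a winner are classical for two-armed Bernoulli bandits~\cite{bjk,berry}. When an arm's reward is a deterministic nondecreasing function of its number of pulls, Heidari et al.~\cite{hkr} show that one arm should be pulled throughout (see also~\cite{metelli}). Here the improvement is random, and switching can be necessary. Carnehl and Schneider~\cite{cs} show, in a two-armed continuous-time model, that a deadline can make it optimal to leave an arm and return to it.

The pattern in Lemma~\ref{lem:nest} is the one that defines Stirling permutations~\cite{gs}. Our hardness proof embeds in the game a half-product, a type of quadratic function whose minimization Badics and Boros~\cite{bb} proved NP-hard.

\section{Formal Model}

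We use the game of~\cite{nnps}. In each of $T$ rounds the robot picks a row $i\in[m]$ of a payoff matrix, the human picks a column, and both receive the selected entry. The robot knows the matrix. The human best responds to a possibly incorrect matrix of her own. Two numbers summarize row $i$: its largest entry $R_i$, which the team receives if she has learned the row, and the entry $C_i\le R_i$ that she selects otherwise. Each play of an unlearned row $i$ teaches it to her with probability $\alpha_i\in[0,1]$, independently of the past, and she never forgets. The robot knows all $(C_i,R_i,\alpha_i)$ and maximizes the expected total reward. We write
\[
c_i=\alpha_iR_i+(1-\alpha_i)C_i .
\]

Inputs are rational. As in~\cite{nnps}, running times are measured against $T$ itself, so $T$ is given in unary. Explicit bounds count arithmetic operations, all on numbers of polynomial bit length. Adding a constant to all rewards does not change which policies are optimal.

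\section{Approach}

The three models differ in when the robot can \emph{confirm} that a row has been learned.

\medskip\noindent\M1. The human learns before she responds, so her response in the same round reveals it.

\medskip\noindent\M2. She learns after she responds, and the robot is told before the next round.

\medskip\noindent\M3. She learns after she responds, and the robot finds out when it next plays that row.

\medskip
We place all three in one framework. The \emph{status} of a row is $\top$ if it is confirmed. Otherwise it is the number $a$ of times the row has been played. We order statuses by $0<1<\dots<\top$. A play of row $i$ at status $a$ has expected reward $r_i(a)$, and leads to $\top$ with probability $p_i(a)$ and to $a+1$ otherwise. Status $\top$ is permanent and pays $r_i(\top)=R_i$. The pairs $(p_i(a),r_i(a))$ are:
\[
\begin{array}{c|ccc}
 & \M1 & \M2 & \M3\\ \hline
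a=0 & (\alpha_i,c_i) & (\alpha_i,C_i) & (0,C_i)\\
a\ge1 & (\alpha_i,c_i) & (\alpha_i,C_i) & (\alpha_i,c_i)
\end{array}
\]
The last column is exactly the decision process of~\cite[Section~5]{nnps}, whose state $\psi$ stands for all $a\ge 1$. We call a model \emph{monotone} if every $p_i$ and $r_i$ is nondecreasing in the status. All three models are monotone.

A state $x$ is a vector of statuses, and $V_n(x)$ is the optimal expected reward from $x$ with $n$ rounds left. Section~\ref{sec:mono} treats monotone models, which settles \M1 and \M2. Section~\ref{sec:partial} gives the algorithms for \M3, and Section~\ref{sec:hard} proves hardness.

\section{Theory: Monotone Learning}\label{sec:mono}

\subsection{Staying with a Learned Row}

We first show that each additional round is worth at least as much as the one before.

\begin{lemma}\label{lem:convex}
In a monotone model, $V_n(x)$ is convex in $n$ for every state $x$.
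\end{lemma}

\begin{proof}
Take an optimal policy for $n\ge1$ rounds, and let $\gamma$ be the expected reward of its last round. Omitting that round gives $V_{n-1}(x)\ge V_n(x)-\gamma$. Playing the last row once more gives $V_{n+1}(x)\ge V_n(x)+\gamma$, since its status has not decreased. Now add the two inequalities.
\end{proof}

\begin{lemma}\label{lem:stay}
In a monotone model, suppose that playing row $i$ is optimal in state $x$ with $n$ rounds left. Let $x[a]$ denote $x$ with the status of row $i$ set to $a$. Then $V_k(x[\top])=kR_i$ for all $k\le n$.
\end{lemma}

In words, a row that is worth playing is worth keeping if it is confirmed. The proof first shows that the $n$th round is worth at most $R_i$. By convexity, so is every round of a shorter game. A robot that can earn $R_i$ per round then has no reason to spend rounds on anything else.

\begin{proof}
Let $P_k(a)$ be the expected reward of $k$ plays of row $i$ from status $a$. For $a\le a'$, monotonicity lets us couple the next statuses $A,A'$ so that $A\le A'$. Iterating this coupling shows that $P_k(a')-P_k(a)$ is nonnegative and nondecreasing in $k$. We claim that for every state $x$,
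\begin{equation}\label{eq:couple}
0\le V_k(x[a'])-V_k(x[a])\le P_k(a')-P_k(a).
\end{equation}
Use induction on $k$, and compare the values of the same first action in the two states. For a row other than $i$, the difference lies in $[0,P_{k-1}(a')-P_{k-1}(a)]$. For row $i$, it is nonnegative and at most
\[
r_i(a')-r_i(a)+\mathbb E[P_{k-1}(A')-P_{k-1}(A)]=P_k(a')-P_k(a).
\]
This proves~\eqref{eq:couple}. The argument applies to any row, so $V_k$ is nondecreasing in every status.

Now let $a=x_i$, and let $A\ge a$ be the next status. Since row $i$ is optimal, \eqref{eq:couple} gives
\begin{align*}
V_n(x)-V_{n-1}(x)&=r_i(a)+\mathbb E[V_{n-1}(x[A])-V_{n-1}(x)]\\
&\le r_i(a)+\mathbb E[P_{n-1}(A)]-P_{n-1}(a)=P_n(a)-P_{n-1}(a)\le R_i .
\end{align*}
Shift all rewards so that $R_i=0$. By Lemma~\ref{lem:convex}, $V_0(x)\ge V_1(x)\ge\dots\ge V_n(x)$.

Let $k\le n$. Starting from $x$, simulate an optimal $k$-round policy for $x[\top]$, skipping its plays of row $i$. Those plays earn nothing and change nothing. The simulation therefore earns $V_k(x[\top])$ in expectation, takes a random number $\tau\le k$ of rounds, and ends in a state $x'\ge x$. Optimal play in the remaining rounds earns $V_{k-\tau}(x')\ge V_{k-\tau}(x)\ge V_k(x)$. Hence $V_k(x)\ge V_k(x[\top])+V_k(x)$, that is, $V_k(x[\top])\le0$. Repeating row $i$ attains $0$.
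\end{proof}

\subsection{Full Observability}

The conjecture of~\cite[Section~8]{nnps} follows.

\begin{theorem}\label{thm:full}
In models \M1 and \M2 with arbitrary rates $\alpha_1,\dots,\alpha_m$, some optimal policy stays with the first learned row, and such a policy can be computed in time $O(mT)$.
\end{theorem}

\begin{proof}
All states with no confirmed row have the same value $v_n$. We have $v_0=0$ and
\[
v_n=\max_i\,\bigl\{r_i(0)+\alpha_i(n-1)R_i+(1-\alpha_i)v_{n-1}\bigr\}.
\]
Indeed, each term is attainable, and by Lemma~\ref{lem:stay} the term of an optimal row equals $v_n$. The policy plays a maximizing row until some row is confirmed, and then repeats that row.
\end{proof}

\section{Theory: Partial Observability}\label{sec:partial}

From now on the model is \M3. By Lemma~\ref{lem:stay}, the robot only has to decide what to play while nothing is confirmed.

\subsection{From Policies to Plans}

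A \emph{plan} is a word $\sigma=\sigma_L\cdots\sigma_2\sigma_1$, executed from left to right. The letter at \emph{position} $n$ is used when $n$ rounds are left, so higher positions come earlier. The \emph{suffix at $n$} is $\sigma_n\cdots\sigma_1$. Each row $i$ has two letters. The \emph{introduction} $\hi$ pays $C_i$. The \emph{trial} $i$ succeeds with probability $\alpha_i$, in which case this round and all later rounds pay $R_i$. Otherwise it pays $C_i$ and the plan continues.

The value $w_n$ of the suffix at $n$ satisfies $w_0=0$ and
\begin{equation}\label{eq:value}
w_n-w_{n-1}=\begin{cases}C_i&\text{if }\sigma_n=\hi,\\ h_i(n,w_{n-1})&\text{if }\sigma_n=i,\end{cases}
\qquad h_i(n,w)=(1-\alpha_i)C_i+\alpha_i(nR_i-w).
\end{equation}
We put $\val(\sigma)=w_L$. A plan is \emph{valid from} $S\subseteq[m]$ if the row of every trial is in $S$ or is introduced earlier in the plan. An introduction of such a row is allowed, and we call it \emph{redundant}. Let $W_n(S)$ be the largest value of a plan of length $n$ valid from $S$, and let $\Delta_n(S)=W_n(S)-W_{n-1}(S)$.

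Unless stated otherwise, plans have length $T$ and are valid from $\emptyset$. We write $S_n$ for the set of rows introduced above position $n$.

\begin{lemma}\label{lem:plans}
$W_n(S)=V_n(x)$ for every state $x$ in which no row is confirmed and exactly the rows of $S$ have been played. In particular, $W_n(S)$ is convex in $n$. Every plan yields a possibly randomized policy that earns at least its value, and an optimal plan yields a deterministic optimal policy.
\end{lemma}

\begin{proof}
If a plan has no redundant introduction, its value is that of the policy that follows it until a row is confirmed and then repeats that row. By Lemma~\ref{lem:stay}, one such policy is optimal, so $V_n(x)\le W_n(S)$.

To execute a general plan, ignore confirmations that occur at introductions. At a trial of an already confirmed row $i$, declare success with probability $\alpha_i$ using a private coin. In expectation, each round pays at least what the plan credits to it. Hence $W_n(S)\le V_n(x)$.

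Finally, suppose an optimal plan reaches a redundant $\hi$ at position $n$ with positive probability. Then $\Delta_n(S_n)=C_i$, and convexity gives $w_{n-1}\le(n-1)C_i$. Thus $h_i(n,w_{n-1})\ge C_i$, and the letter can be replaced by a trial without loss. So all redundant introductions can be removed from an optimal plan.
\end{proof}

Call an instance \emph{regular} if $0<\alpha_i<1$ and $C_i<R_i$ for all $i$, and the triples $(C_i,R_i,\alpha_i)$ are distinct. In a regular instance every position is reached with positive probability, so an optimal plan has $w_n=W_n(S_n)$ for all $n$.

Let $\gamma(u)$ be the expected reward in the last round of a plan $u$, and write $\gamma_n$ for this quantity for the suffix of $\sigma$ at $n$. Then $\gamma_1=w_1$, and for $n\ge2$,
\begin{equation}\label{eq:gamma}
\gamma_n=\gamma_{n-1}\ \text{ if }\sigma_n=\hi,\qquad
\gamma_n=\alpha_iR_i+(1-\alpha_i)\gamma_{n-1}\ \text{ if }\sigma_n=i.
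\end{equation}
Deleting the last letter of $u$ lowers its value by $\gamma(u)$. To \emph{lengthen} $u$ is to append a trial of the row of its last letter. In a regular instance $C_i<c_i<R_i$, so the lengthened plan $u^+$ satisfies
\begin{equation}\label{eq:length}
\val(u^+)-\val(u)=\gamma(u^+)>\gamma(u).
\end{equation}

\begin{lemma}\label{lem:basic}
In a regular instance the following hold.
\begin{enumerate}
\item[(a)] If $u$ attains $W_n(S)$, then $\max_iC_i\le\Delta_n(S)\le\gamma(u)<\Delta_{n+1}(S)$.
\item[(b)] In an optimal plan, $\gamma_n$ is nondecreasing in $n$ and $w_n-w_{n-1}\le\gamma_n$. If $\sigma_n$ is a trial of $i$, then $\gamma_n<R_i$ and, for $n\ge2$, also $\gamma_{n-1}<w_n-w_{n-1}$.
\item[(c)] An optimal plan has no redundant introduction, and each introduction above position $1$ is followed immediately by a trial of its row.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convexity gives $C_i\le\Delta_1(S)\le\Delta_n(S)$. The other two inequalities follow by shortening and lengthening $u$.

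(b) At an introduction, use (a) and~\eqref{eq:gamma}. A trial at position $1$ has $\gamma_1=c_i<R_i$. At a trial with $n\ge2$ we have $S_n=S_{n-1}$, so (a) gives $\gamma_{n-1}<w_n-w_{n-1}\le\gamma_n$. Then~\eqref{eq:gamma} forces $\gamma_n<R_i$.

(c) A redundant $\hi$ at position $n$ would give $\Delta_n(S_n)=C_i<c_i\le\Delta_1(S_n)$, contrary to convexity. If $\hi$ is followed by a trial of $j\ne i$, exchanging the two letters raises the value of their suffix by $\alpha_j(R_j-C_i)$, which is positive by (a) and (b). Adjacent introductions commute, so a run of two or more of them cannot be followed by a trial either. If such a run ends the plan, order its last two letters as $\hi\,\hj$ with $C_i\ge C_j$. Replacing $\hj$ by the trial $i$ is then an improvement.
\end{proof}

\subsection{The Order of Play}

A plan is \emph{nested} if it introduces each row at most once, and $\alpha_j>\alpha_i$ whenever a letter of row $j$ lies between two letters of a different row $i$.

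\begin{lemma}\label{lem:nest}
In a regular instance, every optimal plan is nested. In every instance, some optimal plan is nested.
\end{lemma}

The lemma says that the robot interrupts a lesson only for a lesson that is learned more quickly.

The idea of the proof is as follows. Suppose the plan tries $i$, then $j$, then $i$, with $\alpha_j\le\alpha_i$. The last two choices show that $j$ gains on $i$ as the remaining horizon grows, so $j$ is also better at the early trials of $i$. To use $j$ there, however, the robot may have to introduce it sooner, which is costly if $C_j<C_i$. We show that if this cost outweighed the gain, then the early introduction of $i$ would not have been worthwhile either.

\begin{proof}
The second statement follows from the first. Every instance is a limit of regular instances whose rates compare in the same way, there are finitely many plans, and their values are continuous in the parameters.

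So let $\sigma$ be optimal in a regular instance and not nested. Call three trials of rows $i,j,i$, in this order, \emph{bad} if $j\ne i$ and $\alpha_j\le\alpha_i$. By Lemma~\ref{lem:basic}(c), a bad triple exists. Choose one whose middle position $q$ is as high as possible. Subject to that, let the position $N$ of $\hi$ be as low as possible. Position $N-1>q$ holds a trial of $i$. By the choice of $q$, row $j$ has no trial in the interval $(q,N)$. It is therefore introduced either above $N$ or at $q+1$.

\medskip\noindent\emph{Step 1: rows introduced in between are not needed later.}
Let $r$ be $q$, or the position of a trial of $i$ in $(q,N)$. We claim:
\begin{equation}\label{eq:closed}
\text{no row $k\ne j$ that is introduced in $(r,N)$ is tried below $r$.}
\end{equation}
The first trial of such a row lies above $r$ and between two trials of $i$. By the choice of $q$, we have $\alpha_k>\alpha_i\ge\alpha_j$. A trial of $k$ below $r$ would thus complete a bad triple with middle position $r$. This contradicts the choice of $q$ if $r>q$, and the choice of $N$ if $r=q$.

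\medskip\noindent\emph{Step 2: row $j$ gains on row $i$.}
Put
\[
D(n,w)=h_j(n,w)-h_i(n,w),\qquad D_n=D(n,w_{n-1}),\qquad \delta(z)=\alpha_j(R_j-z)-\alpha_i(R_i-z).
\]
Since $\alpha_j\le\alpha_i$, both $D(n,\cdot)$ and $\delta$ are nondecreasing. Also
\begin{equation}\label{eq:shift}
D(n+k,w+kz)=D(n,w)+k\,\delta(z).
\end{equation}
Let $s<q$ be the position of the last trial in the triple. Both rows can be tried at $q$ and at $s$, so optimality gives $D_s\le0\le D_q$. By~\eqref{eq:shift} and Lemma~\ref{lem:basic}(b),
\[
0\le D_q-D_s=\sum_{n=s}^{q-1}\delta(w_n-w_{n-1})\le(q-s)\,\delta(\gamma_{q-1}).
\]
Let $g=w_q-w_{q-1}$, so that $\gamma_{q-1}<g\le\gamma_q<R_j$. Then
\begin{equation}\label{eq:delta}
\delta(g)>0.
\end{equation}
If $\alpha_j<\alpha_i$, this holds because $\delta$ is strictly increasing. If $\alpha_j=\alpha_i$, then $\delta$ is the nonnegative constant $\alpha_i(R_j-R_i)$. Were it zero, $D$ would be the constant $(1-\alpha_i)(C_j-C_i)$, and $D_s\le0\le D_q$ would make the two rows identical.

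\medskip\noindent\emph{Step 3: row $j$ is introduced at $q+1$.}
Suppose instead that it is introduced above $N$, and let $n=N-1$. By~\eqref{eq:closed}, the suffixes at $q$ and $q-1$ are valid from $S_n\subseteq S_q$. Hence $W_q(S_n)=w_q$ and $W_{q-1}(S_n)=w_{q-1}$. Convexity gives $w_{n-1}=W_{n-1}(S_n)\ge w_{q-1}+(n-q)g$. So $D_n\ge D_q+(n-q)\delta(g)>0$, and trying $j$ in place of $i$ at position $n$ is an improvement.

\medskip\noindent\emph{Step 4: estimates at the early trials of $i$.}
Let $e=q+1$ be the position of $\hj$. Call the trials of $i$ above $e$ \emph{early}, and let $p$ be the lowest of their positions. Write $F_k=W_k(S_p)$. Then $F_p=w_p$ and $F_{p-1}=w_{p-1}$. By~\eqref{eq:closed}, the suffix at $e$ is valid from $S_p\subseteq S_e$, so also $F_e=w_e$.

Deleting the trial at $q$ from this suffix gives a plan of value $w_e-g$. Doubling that trial gives
\begin{equation}\label{eq:double}
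F_{e+1}-F_e\ge g+\alpha_j(R_j-g)>g .
\end{equation}
With convexity, these facts show that $F_k\ge w_e+(k-e)g$ for all $k\ge e-1$. Prefixing a trial of $i$ to the shortened plan cannot beat $F_e$, so $h_i(e,w_e-g)\le g$. On the other hand, $h_j(e,w_e-g)=h_j(q+1,w_{q-1}+C_j)=g+\alpha_j(R_j-C_j)$. By~\eqref{eq:shift} and~\eqref{eq:delta},
\begin{equation}\label{eq:gap}
D(k,F_{k-1})\ge\alpha_j(R_j-C_j)\qquad\text{for all }k\ge e.
\end{equation}
If $p=e+1$, then $F_{e+1}-F_e=h_i(e+1,w_e)\le g+\alpha_i(R_i-g)$, contrary to~\eqref{eq:delta} and~\eqref{eq:double}. So $p\ge e+2$.

Now shift all rewards so that $F_{p-1}=F_{p-2}$, and call this common value $y$. By convexity and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:signs}
y\le0,\qquad C_i<c_i\le0,\qquad g\le\gamma_e<0\le\gamma_{p-1}.
\end{equation}
In particular, $\delta_0:=\delta(0)>0$, and every row $k$ tried at a position $\ge p$ has $R_k>0$. Since $i\in S_p$, and by~\eqref{eq:gap},
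\begin{equation}\label{eq:base}
h_i(p-1,y)\le0,\qquad D(p-1,y)\ge\alpha_j(R_j-C_j).
\end{equation}
Let $n$ be the position of an early trial. By~\eqref{eq:closed} with $r=p$, the suffix at $p-1$ is valid from $S_n$. Lengthening it $n-p$ times shows that $w_{n-1}\ge y$. Hence
\begin{equation}\label{eq:early}
w_n-w_{n-1}\le(n-p+1)\alpha_iR_i,\qquad D_n\ge\alpha_j(R_j-C_j)+(n-p+1)\delta_0>0 .
\end{equation}

\medskip\noindent\emph{Step 5: the exchange.}
Swap the letters $\hi$ and $\hj$, and replace each early trial by a trial of $j$. The new plan is valid. Let $d_n$ be the resulting change in $w_n$, and put $\kappa=C_i-C_j$. Then $d_e=\kappa$ and $d_N=d_{N-1}-\kappa$. For $e<n<N$,
\[
d_n=\begin{cases}
(1-\alpha_j)d_{n-1}+D_n&\text{at an early trial},\\
(1-\alpha_k)d_{n-1}&\text{at a trial of another row $k$},\\
d_{n-1}&\text{at an introduction}.
\end{cases}
\]
To contradict optimality, it suffices to prove $d_{N-1}>\kappa$. Recall that position $N-1$ holds an early trial.

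\smallskip\noindent\emph{Case 1: $\kappa\le0$.} Every step preserves $d_n\ge\kappa$, and by~\eqref{eq:early} an early trial makes the inequality strict.

\smallskip\noindent\emph{Case 2: $\kappa>0$.} Put $\mu=\kappa/|C_i|$. Lemma~\ref{lem:basic} gives $R_j>C_i$, so $R_j-C_j>\kappa$. The first inequality in~\eqref{eq:base}, with~\eqref{eq:signs}, gives $(p-1)\alpha_iR_i<|C_i|$. The second gives
\[
\alpha_j\kappa\le D(p-1,y)=(p-1)\delta_0-(1-\alpha_j)\kappa+(\alpha_i-\alpha_j)(C_i+y),
\]
so $\kappa\le(p-1)\delta_0$. Together they yield $\mu\alpha_iR_i<\delta_0$. By~\eqref{eq:early}, every early trial therefore satisfies
\begin{equation}\label{eq:key}
D_n>\alpha_j\kappa+\mu(w_n-w_{n-1}).
\end{equation}

We now build competing plans that postpone the introduction of $i$. For $p-1\le n\le N-1$ we construct a plan $\nu_n$ of length $n+1$, valid from $S_n\setminus\{i\}$, such that
\begin{equation}\label{eq:inv}
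\gamma(\nu_n)\ge0\qquad\text{and}\qquad d_n\ge\mu\bigl(w_n-\val(\nu_n)\bigr).
\end{equation}
The second inequality will be strict at early trials.

For $\nu_{p-1}$, take the suffix of $\sigma$ at $p-1$ and insert $\hi$ just before $\hj$. Let $Q$ be the probability that none of the letters $\sigma_{p-1},\dots,\sigma_{e+1}$ succeeds. Let $E=\sum_k\pi_kR_k$, where $\pi_k$ is the probability that the first success among them is in row $k$. Then $\gamma(\nu_{p-1})=\gamma_{p-1}=E+Q\gamma_e$, so $E\ge0$ by~\eqref{eq:signs}. Moreover, $\val(\nu_{p-1})=w_{p-1}+E+QC_i$ and $d_{p-1}=Q\kappa=\mu Q|C_i|$. This proves~\eqref{eq:inv} for $n=p-1$. For larger $n$ there are three possibilities.
\begin{itemize}
\item If $\sigma_n$ is not an early trial, let $\nu_n=\sigma_n\nu_{n-1}$. An introduction changes none of the quantities compared in~\eqref{eq:inv}. A trial of row $k$ gives
\[
w_n-\val(\nu_n)=(1-\alpha_k)\bigl(w_{n-1}-\val(\nu_{n-1})\bigr)-\alpha_kR_k .
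\]
Since $R_k>0$, both parts of~\eqref{eq:inv} persist.
\item If $\sigma_n$ is an early trial and $d_{n-1}\ge\kappa$, let $\nu_n=\hi\,\sigma_n\cdots\sigma_1$. Then $\gamma(\nu_n)=\gamma_n\ge0$, and~\eqref{eq:early} gives $d_n>\kappa=\mu(w_n-\val(\nu_n))$.
\item If $\sigma_n$ is an early trial and $d_{n-1}<\kappa$, let $\nu_n=\nu_{n-1}^+$. By~\eqref{eq:length}, $\gamma(\nu_n)\ge0$ and $\val(\nu_n)\ge\val(\nu_{n-1})$. By~\eqref{eq:key},
\[
d_n>d_{n-1}+\mu(w_n-w_{n-1})\ge\mu\bigl(w_n-\val(\nu_n)\bigr).
\]
\end{itemize}
The plan $\nu_{N-1}$ has length $N$ and is valid from $S_N$. Hence $\val(\nu_{N-1})\le w_N=w_{N-1}+C_i$, and the strict form of~\eqref{eq:inv} gives $d_{N-1}>\mu|C_i|=\kappa$.

In both cases the exchange improves $\sigma$, a contradiction.
\end{proof}

\subsection{Design of Efficient Algorithms}

By Lemma~\ref{lem:nest}, the robot may forget a row as soon as it plays another row of equal or lower rate. It thus has to remember at most one row of each rate.

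\begin{theorem}\label{thm:partial}
In model \M3 with a common rate, an optimal policy can be computed in time $O(mT)$. If the rates take $d$ distinct values, it can be computed in time $O(dT(1+m/d)^d)$.
\end{theorem}

Call a set of rows with pairwise distinct rates a \emph{stack}, and put $S\circ i=\{k\in S:\alpha_k<\alpha_i\}\cup\{i\}$. Algorithm~\ref{alg} optimizes over stacks. With a common rate, the only stacks are $\emptyset$ and the $m$ singletons.

\begin{algorithm}[ht]
\caption{Optimal Policy: Partial Observability}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $(C_i,R_i,\alpha_i)$ for $i\in[m]$, and $T$
\State $U_0(S)\gets0$ for every stack $S$
\For{$n=1,\dots,T$ and every stack $S$}
\State $\mathit{introduce}\gets\max_{i\in[m]}\ [\,C_i+U_{n-1}(S\circ i)\,]$
\State $\mathit{try}\gets\max_{i\in S}\ [\,\alpha_inR_i+(1-\alpha_i)(C_i+U_{n-1}(S\circ i))\,]$ \Comment{$-\infty$ if $S=\emptyset$}
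\State $U_n(S)\gets\max\{\mathit{introduce},\mathit{try}\}$
\EndFor
\State trace the maximizers from $U_T(\emptyset)$ to obtain a sequence of $T$ rows
\State \textbf{Output:} play these rows until one is confirmed, then repeat that row
\end{algorithmic}
\end{algorithm}

\begin{proof}
Every sequence of choices in the recursion, started from $\emptyset$, is a valid plan evaluated by~\eqref{eq:value}. Every nested plan is such a sequence. Indeed, a row leaves the stack only when another row of equal or lower rate is played, and a nested plan never uses it again. So $U_T(\emptyset)=W_T(\emptyset)$ by Lemma~\ref{lem:nest}, and the output is the optimal policy of Lemma~\ref{lem:plans}.

If the rate classes have sizes $m_1,\dots,m_d$, there are $\prod_k(m_k+1)\le(1+m/d)^d$ stacks. The maximum in $\mathit{try}$ has at most $d$ terms. The maximum in $\mathit{introduce}$, restricted to one class, depends only on that class and on the rows of $S$ with lower rates. For each $n$, one pass over the nonempty stacks computes all these restricted maxima, with each stack contributing through its row of highest rate. Each pair $(n,S)$ therefore costs $O(d)$.
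\end{proof}

With many distinct rates there are too many stacks. We can instead optimize over the segments between the first and last plays of a row.

\begin{theorem}\label{thm:fptas}
In model \M3 with arbitrary rates and nonnegative rewards, a policy that earns at least $1-\epsilon$ times the optimum can be computed in time $O(m^2T^6/\epsilon)$, for any $0<\epsilon<1$.
\end{theorem}

\begin{proof}
Let $K=\max_i(C_i+\alpha_iR_i)$. We may assume $K>0$ and $T\ge2$. A plan starting with $\hi\,i$ shows that the optimum is at least $K$, and~\eqref{eq:value} gives $0\le w_n\le nTK$ for all plans. Let $\lfloor\cdot\rfloor$ round down to a multiple of $\epsilon K/T$, and apply it after each step of~\eqref{eq:value}. Each map $w_{n-1}\mapsto w_n$ is nondecreasing with slope at most $1$, so rounding lowers the value of a plan by at most $\epsilon K$.

Define sets of words $\mathcal L_0,\dots,\mathcal L_m$ recursively. The set $\mathcal L_i$ consists of the empty word, the words $i\,v$ with $v\in\mathcal L_i$ (if $i\ne0$), and the words $\hj\,u\,v$ with $j\in[m]$, $u\in\mathcal L_j$ and $v\in\mathcal L_i$. By induction, words in $\mathcal L_i$ are valid from $\{i\}$ for $i\neq0$, and words in $\mathcal L_0$ are valid from $\emptyset$.

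Every nested plan lies in $\mathcal L_0$. To parse a segment that starts with $\hj$, let $\hj\,u$ end at the last letter of row $j$. A nested plan has no subsequence of rows $k,l,k,l$ with $k\ne l$. So $u$ does not contain the enclosing row $i$, and $u$ and $v$ share no row. Both can then be parsed recursively.

Let $f_i(b,a,w)$ be the largest rounded value obtained by filling positions $b,\dots,a+1$ with a word of $\mathcal L_i$, given a rounded value $w\in[0,aTK]$ at position $a$. Then $f_i(a,a,w)=w$. All rounded maps are nondecreasing, so for $b>a$ the value $f_i(b,a,w)$ is the larger of
\[
\max_{j\in[m],\ a\le r<b}\bigl\lfloor C_j+f_j\bigl(b-1,r,f_i(r,a,w)\bigr)\bigr\rfloor
\]
and, if $i\ne0$, the number $\lfloor z+h_i(b,z)\rfloor$ with $z=f_i(b-1,a,w)$. There are $O(mT^2\cdot T^3/\epsilon)$ entries, each costing $O(mT)$. A plan attaining $f_0(T,0,0)$ is within $\epsilon K$ of the optimum by Lemma~\ref{lem:nest}, and Lemma~\ref{lem:plans} turns it into a policy.
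\end{proof}

\section{Theory: Hardness}\label{sec:hard}

We now show that the approximation in Theorem~\ref{thm:fptas} cannot be avoided unless $\mathrm P=\mathrm{NP}$. The first step is an instance in which the robot returns to every row that it interrupts.

\begin{lemma}\label{lem:deep}
For every sufficiently large $M$, one can construct in time polynomial in $M$ a regular instance with $M$ rows, horizon $T=M^9$ and rates in $(1/T,2/T)$, together with its unique optimal plan. This plan has the form
\begin{equation}\label{eq:shape}
\sigma^*=\hat1\,1^{k_1}\ \hat2\,2^{k_2}\cdots\hat M\,M^{k_M}\ (M-1)^{l_{M-1}}\cdots2^{l_2}\,1^{l_1},\qquad k_j,l_j\ge1,
\end{equation}
where exponents denote repetition. Row $M$ occupies all positions in $[T/10,T/2]$.
\end{lemma}

The rows are small perturbations of a single row. They are chosen so that the most useful rate first rises and then falls during the game.

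\begin{proof}
Let $\xi=M^{-4}$ and $\theta_j=j/(40M)$. Define row $j$ by
\[
\alpha_j=\frac{1+\xi\theta_j}{T},\qquad \alpha_jR_j=-\frac{2\xi\theta_j}{3T},\qquad c_j=-1-\frac{\xi\theta_j^2}{2}.
\]
The last equation determines $C_j$. The instance is regular, its rewards are bounded, and $\alpha_1<\dots<\alpha_M$.

The value of a plan is a linear form in the $R_j$ and $C_j$. Its coefficients lie in $[0,T]$ and are multiples of $(40M^5T)^{-T}$. Add $\zeta^{2j-1}$ to $R_j$ and $\zeta^{2j}$ to $C_j$, where $\zeta=2^{-\mathrm{poly}(M)}$ is sufficiently small. Then plans with different linear forms have different values, and no value moves by more than $1$.

\medskip\noindent\emph{Shape.}
Put $\rho=1-1/T$ and $\bar w_n=-T(1-\rho^n)$. Before the perturbation by $\zeta$, direct substitution gives
\[
h_j(n,\bar w_{n-1})-(\bar w_n-\bar w_{n-1})=\frac\xi2\bigl(z_n^2-(\theta_j-z_n)^2\bigr),\qquad z_n=1-\rho^{n-1}-\frac{2(n-1)}{3T}.
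\]
Here $z_n=z(n/T)+O(1/T)$, where $z(t)=1-\exp(-t)-2t/3$.

Consider a plan with at most $M$ introductions, and let $Q_n$ be the probability of reaching position $n$ without success. Then $Q_n=\rho^{T-n}(1+O(\xi))$. Unrolling~\eqref{eq:value} gives $\val(\sigma)-\bar w_T=\sum_nQ_nA_n$, where $A_n$ is the difference displayed above at a trial, and $A_n=O(1)$ at an introduction. Let $j(n)$ be the row at position $n$. Since $\xi^2T=M$,
\begin{equation}\label{eq:approx}
\val(\sigma)=\Gamma-\frac\xi2\sum_{n=1}^T\rho^{T-n}\bigl(\theta_{j(n)}-z(n/T)\bigr)^2+O(M),
\end{equation}
where $\Gamma$ does not depend on the plan. The error term also absorbs the perturbation.

The plan that always plays a row with $\theta_j$ nearest to $z(n/T)$, introducing each row at its first use, minimizes every term of the sum. Now $z(0)=0$, $z(1)<0$, both $z(1/10)$ and $z(1/2)$ exceed $0.028$, and $|z'|\le1$. So for each $j$, both $(0,1/10)$ and $(1/2,1)$ contain an interval of length $1/(80M)$ on which $|z-\theta_j|\le1/(160M)$. On such an interval, the squared distance of every other row is larger by $\Omega(M^{-2})$. Also $\rho^{T-n}\ge1/4$. A plan that avoids row $j$ on one of these intervals thus loses $\Omega(\xi T/M^3)=\Omega(M^2)$ in~\eqref{eq:approx}, which exceeds the error term.

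Hence every optimal plan plays every row both above $T/2$ and below $T/10$. By Lemma~\ref{lem:nest}, no row $j'<j$ occurs between the first and last letters of row $j$, so row $j'$ occurs on both sides of that span. With Lemma~\ref{lem:basic}(c), this gives~\eqref{eq:shape} and the claim about row $M$.

\medskip\noindent\emph{Uniqueness.}
All optimal plans have the same linear form. Suppose there are two. Both have introduced all rows above $n_0=\lfloor T/4\rfloor$, so exchanging their suffixes at $n_0$ preserves optimality. We may thus assume that they differ only below $n_0$, or only above it.

Delete their longest common prefix. The remaining words $u$ and $v$ again have the same linear form. One of them, say $u$, continues a block of trials of some row $j$, while $v$ starts the next block. If this happens below $n_0$, then $C_j$ occurs in the form of $u$ but not in that of $v$, a contradiction.

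Suppose it happens above $n_0$. A trial of $j$ at position $n$ contributes $Q_n\alpha_jn$ to the coefficient of $R_j$ and $Q_n(1-\alpha_j)$ to that of $C_j$. The ratio of the two coefficients is therefore $\alpha_j/(1-\alpha_j)$ times a weighted mean of the positions of these trials. The trials below $n_0$ have the same positions and proportional weights in $u$ and $v$. Only $u$ has trials of $j$ above $n_0$. So the ratio is strictly larger for $u$, again a contradiction.

Finally, $\sigma^*$ introduces the rows in the order $1,\dots,M$. It can therefore be found by dynamic programming over the position and the number of rows introduced so far.
\end{proof}

\begin{theorem}\label{thm:hard}
In model \M3 with arbitrary rates, it is NP-complete to decide whether the optimal expected reward reaches a given threshold, and NP-hard to compute an optimal policy. This holds with $T$ in unary, two human actions and nonnegative rewards.
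\end{theorem}

We give each interrupted row a nearly identical twin. An optimal plan introduces only one row of each pair, so its choice affects two distant blocks. The choices then interact quadratically, which lets them encode a subset.

\begin{proof}
By Lemma~\ref{lem:plans}, a plan is a certificate, so the decision problem is in NP. We reduce from \textsc{Subset Sum}~\cite{gj}: given nonnegative integers $s_1,\dots,s_{M-1}$ and $B$, decide whether $\sum_js_jx_j=B$ for some $x\in\{0,1\}^{M-1}$. Padding with zeros makes $M$ large enough for Lemma~\ref{lem:deep}. Take its instance and its plan $\sigma^*$. Plan values have a common denominator of polynomial bit length, so $\sigma^*$ beats every other plan by at least $2^{-\mathrm{poly}(M)}$. This includes plans with redundant introductions.

Let $\eta>0$ be small. Below, $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}}$ in the input length that does not depend on $\eta$. For $j<M$, call $\hj\,j^{k_j}$ the \emph{first block} of row $j$, and $j^{l_j}$ its \emph{second block}. Add a twin row $j'$ whose rate is given by
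\[
1-\alpha_{j'}=(1-\alpha_j)\Bigl(1+\frac{\eta s_j}{k_j+l_j}\Bigr).
\]
Using the twin in the first or second block multiplies the probability of passing that block without success by a factor $1+\beta_j$ or $1+\beta'_j$, respectively. Here $\beta_j,\beta'_j=O^*(\eta)$ and
\[
(1+\beta_j)(1+\beta'_j)=1+\eta s_j+O^*(\eta^2).
\]
Let $\lambda_j$ and $\lambda'_j$ be the changes in $\val(\sigma^*)$ when the twin is used only in the first block, or only in the second. They are computed from~\eqref{eq:value} without regard to validity. We choose $R_{j'}$ and $C_{j'}$ so that
\begin{equation}\label{eq:twin}
\lambda_j=\eta s_j(1+\beta_j)+\eta^2\bigl(Bs_j-s_j^2/2\bigr),\qquad \lambda'_j=-\eta s_j .
\end{equation}

These are two linear equations in $(R_{j'},C_{j'})$. The first block lies above $T/2$ and has one introduction and at least one trial. So in $\lambda_j$, the ratio of the coefficient of $R_{j'}$ to that of $C_{j'}$ is at least $\alpha_{j'}T/4$. The second block lies below $T/10$, so in $\lambda'_j$ this ratio is at most $\alpha_{j'}T/5$. For small $\eta$ we have $1<\alpha_{j'}T<2$, and both coefficients of $C_{j'}$ lie between a positive constant and $T$. The system is therefore invertible, and its inverse has norm polynomial in $T$. The point $(R_j,C_j)$ satisfies it up to an error $O^*(\eta)$. Hence the twin's parameters are within $O^*(\eta)$ of those of row $j$. In particular, $C_{j'}<R_{j'}$ for small $\eta$.

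Replacing all twins by their originals turns any plan of the new instance into a plan of the old one, and changes its value by $O^*(\eta)$. For small $\eta$, every optimal plan is therefore mapped to $\sigma^*$. Since $\sigma^*$ introduces each row once, such a plan uses the same member of each pair in both blocks. It thus equals $\sigma^x$ for some $x\in\{0,1\}^{M-1}$, where $\sigma^x$ uses $j'$ exactly when $x_j=1$.

Transform $\sigma^*$ into $\sigma^x$ one block at a time, from left to right. At each replacement the suffix is still the original one, so
\[
\val(\sigma^x)-\val(\sigma^*)=\sum_jx_j\prod_{i<j}(1+\beta_ix_i)\Bigl[\lambda_j+\lambda'_j(1+\beta_j)\prod_{i>j}(1+\beta_ix_i)(1+\beta'_ix_i)\Bigr].
\]
Put $X=\sum_js_jx_j$. By~\eqref{eq:twin}, the right-hand side equals
\[
\eta^2\sum_jx_js_j\Bigl(B-\frac{s_j}2-\sum_{i>j}s_ix_i\Bigr)+O^*(\eta^3)=\frac{\eta^2}2\bigl(B^2-(X-B)^2\bigr)+O^*(\eta^3).
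\]
Choose $\eta=2^{-\mathrm{poly}}$ small enough for all the preceding statements, and so that the last error is below $\eta^2/8$ in absolute value. The construction takes polynomial time. The optimum is at least $\val(\sigma^*)+\eta^2(B^2/2-1/4)$ if and only if $X=B$ is attainable.

By Lemma~\ref{lem:stay}, the rows that an optimal policy plays while nothing is confirmed form an optimal plan. An optimal policy therefore reveals a solution $x$ whenever one exists. To realize the instance as a game, give row $i$ the true payoffs $(C_i,R_i)$ and the believed payoffs $(1,0)$, and add a constant to make all rewards nonnegative.
\end{proof}

\section{Discussion}

\noindent\textbf{Observability.} With a common rate, a robot that cannot see the human learn can plan as quickly as one that can. It works through distinct actions, gives each one a precomputed number of consecutive rounds, and keeps the first action to which the human responds correctly.

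\medskip\noindent\textbf{Selection of the rates.} Under full observability, fitting a separate rate to each action has no computational cost. Under partial observability, exact planning remains polynomial if the actions are grouped into a fixed number of difficulty levels. The hard instances use many rates and exponentially small reward differences, which is consistent with Theorem~\ref{thm:fptas}.

\medskip\noindent\textbf{Generalizability of the results.} Lemma~\ref{lem:stay} also covers humans who need several demonstrations, or who become more likely to learn with each one. Our algorithms are proved only for \M1, \M2 and \M3. All results here are mathematical, and the empirical support for the model is the user study in~\cite{nnps}.

\section{Conclusion}

We extended the $O(mT)$ bound of Nikolaidis et al.\ to partial observability and, separately, to arbitrary learning rates. We showed that the two extensions together make the problem NP-hard, and gave an exact algorithm for few rates and an approximation scheme for many.

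Two questions remain open. One is whether the exponent $d$ in Theorem~\ref{thm:partial} can be replaced by a constant, at the price of a factor that depends only on $d$. The other, raised in~\cite{nnps}, is how to plan when playing one row also teaches the human about others.

\end{document}
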